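\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,algo2e]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\allowdisplaybreaks

\title{\bf Exact Oracle Complexity of Strongly Convex Zeroth-Order Finite-Sum Optimization in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many exact function values each of $n$ agents needs in order to minimize a strongly convex composite finite sum on $\R^d$ with $m$ smooth components per agent.
Zhang and Tang gave the upper bound $\widetilde{\mathcal O}(d(m+\kappa)\log(1/\epsilon))$, where $\kappa$ is the condition number.
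We determine the optimum for large networks, assuming bounds on the initial distance and on the component gradients at the solution.
For fixed $d\ge2$, $m$, $\kappa\ge2$ and a fixed budget of $Q\ge(d+1)m$ values per agent, the minimax squared error is
\[
n^{-1-\lfloor Q/((d+1)m)\rfloor}
\]
up to logarithmic factors.
Hence, for noninteger $a>1$ and all large $n$, error $(nm)^{-a}$ takes exactly $\lfloor a\rfloor(d+1)m$ values per agent.
This remains true when $d$, $m$ and $\kappa$ grow like a small power of $n$.
The lower bound covers all randomized algorithms and permits unlimited communication.
The matching method uses nearly degenerate difference stencils, which estimate a gradient plus a variance-reduction correction from only $d+1$ values.
Such values can be worth more than a gradient: when $m=1$, they give error $\widetilde{\mathcal O}(n^{-2})$, while one exact gradient per agent leaves error $\Omega(1/(n\log n))$.
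\end{abstract}

\section{Introduction}

Suppose that $n$ agents in a connected network wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)+\psi(x),\qquad
f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{i,j}(x).
\end{equation}
The convex regularizer $\psi$ is known to everyone.
The smooth component $f_{i,j}$ can be accessed only by agent $i$, and only through its values.
We write $M=nm$ for the total number of components.

Zhang and Tang~\cite{ZT} proposed Distributed ZIVR for the strongly convex case of~\eqref{eq:problem}.
With Chebyshev mixing, it reaches squared error $\epsilon$ using $\widetilde{\mathcal O}(d(m+\kappa)\log(1/\epsilon))$ values per agent.
This is $d$ times the familiar cost of first-order variance reduction, and it does not decrease as agents are added.
We determine how far it can be lowered when the network is large.

The natural unit of cost is a \emph{pass}: $d+1$ values of every component, which is the price of one forward-difference gradient of $f$.
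The bound in~\cite{ZT} allots a constant error reduction to each pass.
We show that $k$ passes achieve squared error about $M^{-(k+1)}$, and that in a large network this exponent cannot improve until every value of a further pass has been paid for.

\paragraph{Challenges of Our Settings}
An exact count raises two difficulties that order bounds avoid.
\begin{itemize}
\item Variance reduction compares the gradients of one component at two points. A pass has room for only one gradient, and we have no spare values for the comparison.
\item A function value is an exact real number, and an adaptive algorithm can reuse it at many accuracy levels. The lower bound has to exclude even a saving of one value per agent.
\end{itemize}

\subsection{Main Contributions}
All results assume exact function values and the normalization in Assumption~\ref{as:size}. The lower bounds assume $\kappa\ge2$.
\begin{enumerate}
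\item For $d\ge2$, we construct an estimator of $(1+\lambda)\nabla\varphi(x)-\lambda\nabla\varphi(y)$ that uses $d+1$ values of a function $\varphi$ with Lipschitz gradient and has arbitrarily small bias.
It yields a distributed method whose squared error after exactly $k$ passes is $M^{-(k+1)}$, up to a factor polynomial in $d,\kappa,k,\log M$ per pass (Theorem~\ref{thm:upper}).

\item We prove a matching lower bound for all randomized algorithms (Theorem~\ref{thm:lower}).
When $M$ is large and $d,m,\kappa$ are at most a small power of $M$, the two bounds give the same integer for the cost of error $M^{-a}$, for each noninteger $a>1$ (Corollary~\ref{cor:exact}).

\item We show that, for $m=1$, our one-pass guarantee is unattainable with one exact gradient per agent (Theorem~\ref{thm:gradient}).
Spending the $d+1$ values on an emulated gradient loses a factor of nearly $n$ in the error.
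\end{enumerate}

\subsection{Related Works}

\paragraph{Zeroth-order variance reduction.}
The centralized method ZIVR~\cite{ZIVR} underlies~\cite{ZT}, and was later accelerated in~\cite{AIVR}.
Each of these bounds contains a term $d\log(1/\epsilon)$ per component.
Like these methods and SAGA~\cite{SAGA}, ours keeps a table of component-gradient estimates.

\paragraph{Finite sums with many components.}
The closest earlier result is due to Hannah, Liu, O'Connor and Yin~\cite{Hannah}.
They showed that a tuned SVRG needs $\mathcal O(M+M\log(1/\epsilon)/\log(M/\kappa))$ gradients when $\kappa\ll M$, and proved this order optimal within a restricted class of first-order algorithms.
Thus the possibility of saving a factor $\log M$ is their observation, and finite differences transfer it to function values.
What we add is a lower bound that includes the dimension and holds for all algorithms, and a method that meets it exactly. See Table~\ref{tab}.

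\paragraph{Lower bounds for exact function values.}
Recent work treats a single objective, either nonsmooth~\cite{Kerger,ZhangLB} or smooth and strongly convex~\cite{Wu,Dorn}.
Hiding information at nested scales is the usual source of $\log(1/\epsilon)$ lower bounds; see~\cite{NY} and~\cite[Theorem~D.1]{Dorn}.
In our instance, the location of each scale is determined by an average over all $M$ components.

\paragraph{Gradient transport.}
Our tracking recursion uses the weights of STORM and ROOT-SGD~\cite{STORM,ROOT}, which take two gradients per sample.
Implicit gradient transport~\cite{IGT} replaces the two by one gradient at an extrapolated point, which is exact for quadratics.
A Hessian--vector product at a random point of a segment serves the same purpose in~\cite{SFW}.
We combine these ideas with simplex gradients~\cite{CSV} and Gaussian smoothing~\cite{NS}.
The new step uses the curvature error of a thin simplex to cancel the extrapolation bias, without any continuity assumption on the Hessian.
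Sampling without replacement is handled by uniform convergence, as in~\cite{Shamir}.

\begin{table}[t]
\centering
\caption{Cost per agent for squared error $M^{-a}$, with $a>1$ noninteger, in the regime of Corollary~\ref{cor:exact}(ii) with $m\le M^c$. Centralized totals are divided by $n$.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Method or bound & Oracle & Calls per agent\\
\midrule
Distributed ZIVR--Cheb~\cite{ZT} & values & $\widetilde{\mathcal O}(a\,d(m+\kappa)\log M)$\\
ZO-AIVR, centralized~\cite{AIVR} & values & $\widetilde{\mathcal O}(a\,dm\log M)$\\
Tuned SVRG, centralized~\cite{Hannah} & gradients & $\mathcal O(a\,m)$\\
\midrule
\textbf{Upper bound (Theorem~\ref{thm:upper})} & values & $\lfloor a\rfloor(d+1)m$\\
\textbf{Lower bound (Theorem~\ref{thm:lower})} & values & $\lfloor a\rfloor(d+1)m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ for the Euclidean or operator norm.
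For a random vector, $\rms{X}=(\E\|X\|^2)^{1/2}$.
The letter $C$ denotes an absolute constant that may change between occurrences.
The operator $\partial_u=\langle u,\nabla\rangle$ is the derivative along $u$, and $\Delta$ is the Laplacian.
For $s,h>0$ and a unit vector $e$, let
\[
\varphi_s(x)=\E_{\xi\sim N(0,I_d)}\varphi(x+s\xi),\qquad
\delta_{h,e}\varphi(x)=\frac{\varphi(x+he)-2\varphi(x)+\varphi(x-he)}{h^2}.
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz. In that case $|\delta_{h,e}\varphi|\le L$.

\section{Problem Formulation}

The $n\ge2$ agents communicate in synchronous rounds over a fixed connected undirected graph of diameter $D$.
From now on we index the components as $f_j$, $j\in[M]$.
Our first assumption is that of~\cite{ZT}.

\begin{assumption}\label{as:basic}
All components are convex and $L$-smooth, and the average of each agent's $m$ components is $\mu$-strongly convex.
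The function $\psi$ is proper, closed and convex, and its proximal map is available. We set $\kappa=L/\mu$.
\end{assumption}

Let $x^*$ be the solution of~\eqref{eq:problem}. A minimax error also requires a scale.

\begin{assumption}\label{as:size}
We have $\|x^*\|\le1$ and $M^{-1}\sum_j\|\nabla f_j(x^*)\|^2\le L^2$.
\end{assumption}

These are the errors of a zero initial point and a zero initial table, both of which also enter the guarantee in~\cite{ZT}.
Other known bounds reduce to this form by rescaling $x$.

An algorithm with \emph{budget} $Q$ knows $L,\mu,\psi$ and the graph.
In every run, each agent evaluates its own components at most $Q$ times in total.
The queries may be randomized and adaptive, and may lie anywhere in $\R^d$. Computation and communication are unrestricted.
If agent $i$ outputs $\hat x_i$, define
\[
\mathcal E(Q)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac1n\sum_{i=1}^n\E\|\hat x_i-x^*\|^2,
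\qquad Q^*(\epsilon)=\min\{Q\in\mathbb Z_{\ge0}:\mathcal E(Q)\le\epsilon\}.
\]
The supremum is over instances satisfying both assumptions. The error in~\cite{ZT} is summed over agents, so it is $n$ times ours.

\section{Our Algorithm}

Throughout this section, $d\ge2$. We divide the objective by $L$, so that $L=1$, and fix a small smoothing parameter $\beta>0$.

\subsection{Construction of the Zeroth-Order Estimator}

The estimator has three layers. Only the first evaluates the function $\varphi$. The other two choose its parameters at random.

\paragraph{A thin stencil.}
Take a point $p$, a unit vector $e$, a vector $\nu\perp e$ and a width $h>0$.
Choose an orthonormal basis $o_1,\dots,o_d$ with $o_1=e$ and $\nu=\|\nu\|o_2$, and put $h'=h^2/\max\{\|\nu\|,h\}$.
Define
\begin{equation}\label{eq:stencil}
\mathsf S(p,e,\nu,h)=\sum_{q\ne2}\frac{\varphi(p+ho_q)-\varphi(p)}h\,o_q
+\frac{\varphi(p+he)-2\varphi(p)+\varphi(p-he+h'o_2)}{h'}\,o_2 .
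\end{equation}
This uses $d+1$ distinct points, three of which are almost collinear.
As a result, $\mathsf S\approx\nabla\varphi(p)+\nu\,\delta_{h,e}\varphi(p)$.
We can therefore add any multiple of the curvature along $e$ to the gradient at no cost, provided that we add it in a direction orthogonal to $e$.

\paragraph{Third derivatives from transverse curvature.}
After one more differentiation, orthogonality is no longer a restriction.
Extend a unit vector $v$ to an orthonormal basis $v,o_2,\dots,o_d$, and put $o=o_2$ and $e_\pm=(v\pm o)/\sqrt2$.
Since $\partial_{e_\pm}^2=\frac12(\partial_v^2+\partial_o^2)\pm\partial_v\partial_o$, we have
\[
\sum_\pm(v\mp o)\,\partial_{e_\pm}^2=v\,(\partial_v^2+\partial_o^2)-2o\,\partial_v\partial_o.
\]
Apply $\partial_v$ and solve for $v\,\partial_v^3$. For every $F\in C^3$, this gives
\begin{equation}\label{eq:algebra}
\begin{aligned}
\nabla\partial_v^2F
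&=\sum_{q\ge2}o_q\,\partial_v^2\partial_{o_q}F+\sum_\pm(v\mp o)\,\partial_{e_\pm}^2\partial_vF-v\,\partial_o^2\partial_vF+2o\,\partial_v^2\partial_oF\\
&\eqqcolon\sum_{l=1}^{d+3}\nu_l\,\partial_{e_l}^2\partial_{u_l}F .
\end{aligned}
\end{equation}
In each term, $e_l$ and $u_l$ are unit vectors, $\|\nu_l\|\le2$ and $\nu_l\perp e_l$.

Given also $z,u\in\R^d$, $s\ge\beta$ and $\alpha\in\R$, draw $\xi\sim N(0,I_d)$ and an independent uniform $l\in[d+3]$. Set
\begin{gather*}
H_l=\frac{\alpha\langle u_l,\xi\rangle}s+\frac{\langle u_l,\xi\rangle\langle u,\xi\rangle-\langle u_l,u\rangle}{s^2},
\qquad h=\frac{\beta}{1+|\alpha|/s^2+\|u\|/s^3},\\
\mathsf R(z,s,v,\alpha,u)=\mathsf S\bigl(z+s\xi,\ e_l,\ (d+3)H_l\nu_l,\ h\bigr).
\end{gather*}
The mean of $\mathsf R$ is approximately $\nabla\varphi_s(z)+\nabla\partial_v^2(\alpha+\partial_u)\varphi_s(z)$.

\paragraph{The transport estimator.}
Given $x,y\in\R^d$ and $\lambda\ge0$, draw $\vartheta,\omega$ independently and uniformly from $[0,1]$. Put
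\[
z=y+\vartheta(x-y),\quad w=(\lambda+\vartheta)(x-y),\quad R=(1+\lambda)\|x-y\|+3\beta,\quad\Gamma=\log(R/\beta).
\]
A fair coin selects one of the following as $\mathsf T_\varphi(x,y,\lambda)$.
\begin{itemize}
\item \emph{Shift branch:} $\mathsf R\bigl(z+4\omega w,\ R,\ v,\ -8(1-\omega)^2\|w\|^2,\ 0\bigr)$, where $v$ is a unit vector with $w=\|w\|v$.
\item \emph{Scale branch:} $\mathsf R\bigl(z,\ s,\ v,\ (\omega-2)d\Gamma s^2,\ -2d\Gamma s^2w\bigr)$, where $s=\beta\exp(\Gamma\omega)$ and $v$ is a uniformly random coordinate vector.
\end{itemize}
The first branch extrapolates the smoothed function $\varphi_R$. The second removes the smoothing, from scale $R$ down to scale $\beta$.
Either branch uses $d+1$ values.

\subsection{Gradient Tracking Within a Pass}

A pass visits the components in random order, in batches that first grow and then shrink.
Let $b\le M/2$ be a positive integer. For $J\ge1$, put
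\[
\pi_t=2^{\min\{t,J+1-t\}/(3\kappa)}\quad(t\in[J]),\qquad \Sigma_J=\sum_{t=1}^J\pi_t .
\]
Take the largest $J$ with $\Sigma_J\le M/b$.
Round each $M\pi_t/\Sigma_J$ up or down to an integer $b_t$ so that $\sum_tb_t=M$.
Write $N_t=b_1+\dots+b_t$, with $N_0=0$. Let $\Pi$ denote projection onto the unit ball.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{A point $x^1$ in the unit ball and a table $(c_j)_{j\in[M]}$, with $c_j\in\R^d$ stored by the owner of $f_j$.}
Set $x^0=x^1$. Draw a uniformly random partition $B_1,\dots,B_J$ of $[M]$ with $|B_t|=b_t$.\;
\For{$t=1,\dots,J$}{
Set $\lambda_t=N_{t-1}/b_t$.\;
For each $j\in B_t$, its owner computes $g_j=\mathsf T_{f_j}(x^t,x^{t-1},\lambda_t)$ with fresh randomness.\;
Aggregate $\displaystyle G^t=\frac1M\sum_{j=1}^Mc_j+\frac1{N_t}\sum_{j\in B_1\cup\dots\cup B_t}(g_j-c_j)$.\;
Broadcast $x^{t+1}=\Pi\bigl(\operatorname{prox}_\psi(x^t-G^t)\bigr)$.\;
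}
\KwOut{The point $x^{J+1}$ and the new table $(g_j)_{j\in[M]}$.}
\caption{One pass}\label{alg}
\end{algorithm2e}

The weights $\lambda_t$ make the targets of the estimators telescope to the gradient at the current point.
In the last iteration the old table cancels from $G^J$.
The full method runs $k$ passes from a zero point and a zero table, feeding each output into the next pass.
A root agent draws the partitions. Aggregation and broadcast use a breadth-first spanning tree and take $\mathcal O(D)$ rounds per iteration.

\section{Complexity Results}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$, let $k\ge1$ be an integer, and put $\Theta=2d\kappa k\log(2M)$.
Under Assumptions~\ref{as:basic} and~\ref{as:size},
\[
\mathcal E\bigl(k(d+1)m\bigr)\le\bigl(\Theta^C/M\bigr)^{k+1}.
\]
Whenever the right side is below one, it is achieved by $k$ passes of Algorithm~\ref{alg} with $\beta=M^{-k-2}$ and a suitable $b\le\Theta^C$.
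These passes use $\mathcal O(k\kappa D\log M)$ communication rounds.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$, $\kappa\ge2$ and $\eta\in(0,1]$. Let $K\ge1$ be an integer, and put $\Theta=2dK\log(2M)/\eta$.
If $Q\le(K(d+1)-\eta)m$, then
\[
\mathcal E(Q)\ge\bigl(\Theta^CM\bigr)^{-K}.
\]
This holds with $\psi=0$, even if the agents may pool their budgets.
\end{theorem}

\begin{corollary}[Oracle cost per agent]\label{cor:exact}
Let $d\ge2$ and $\kappa\ge2$.
\begin{enumerate}
\item[(i)] Fix $d,m,\kappa$ and $Q\ge(d+1)m$. As $n\to\infty$, $\mathcal E(Q)$ equals $n^{-1-\lfloor Q/((d+1)m)\rfloor}$ up to factors polylogarithmic in $n$.
\item[(ii)] For each noninteger $a>1$ there are $c>0$ and $M_0$, depending only on $a$, such that $M\ge M_0$ and $d,\kappa\le M^c$ imply
\[
\lfloor a\rfloor(d+1)m-mM^{-c}<Q^*(M^{-a})\le\lfloor a\rfloor(d+1)m .
\]
If also $m\le M^c$, then $Q^*(M^{-a})=\lfloor a\rfloor(d+1)m$.
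\item[(iii)] There are absolute constants $c>0$ and $M_0$ such that, if $M\ge M_0$, $\epsilon\le M^{-2}$ and $d,\kappa,\log(1/\epsilon)\le M^c$, then $Q^*(\epsilon)$ is within constant factors of $dm\log(1/\epsilon)/\log M$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with Distributed ZIVR]
In the regime of (iii), the expression $d(m+\kappa)\log(1/\epsilon)$ can be reduced by a factor of order $(1+\kappa/m)\log M$, and by no more.
Our method settles an oracle count and is not meant as a practical replacement.
Its stencils amplify evaluation noise, it aggregates exactly along a tree, and we have not optimized the exponent $C$.
\end{remark}

\begin{theorem}[One gradient per agent]\label{thm:gradient}
Let $m=1$ and $\kappa\ge2$.
Suppose that, in place of function values, each agent may obtain the exact gradient of its function at one adaptively chosen point.
Then every randomized algorithm has expected squared error at least $1/(Cn\log n)$ on some instance satisfying Assumptions~\ref{as:basic} and~\ref{as:size}.
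\end{theorem}

For fixed $d\ge2$ and $\kappa$, Theorem~\ref{thm:upper} solves the same problem to error $\widetilde{\mathcal O}(n^{-2})$ with $d+1$ values per agent.

\section{Complexity Analysis}

We first show that the transport estimator is nearly unbiased, and then analyze one pass.
The two lower bounds follow.
Routine estimates and the proof of Corollary~\ref{cor:exact} are deferred to Appendix~\ref{app}.

\subsection{Proof Setup and Auxiliary Lemmas}

In this subsection and the next, $L=1$ and $\varphi$ is any $1$-smooth function.

\begin{lemma}[Randomized stencil]\label{lem:stencil}
The vector $\mathsf R=\mathsf R(z,s,v,\alpha,u)$ satisfies
\begin{align*}
\bigl\|\E\mathsf R-\nabla\varphi_s(z)-\nabla\partial_v^2(\alpha+\partial_u)\varphi_s(z)\bigr\|&\le Cd\beta,\\
\rms{\mathsf R-\nabla\varphi(z)}&\le Cd\bigl(s+|\alpha|/s+\|u\|/s^2\bigr).
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:stencil}.

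\begin{lemma}[Transport from $d+1$ values]\label{lem:transport}
The vector $\mathsf T=\mathsf T_\varphi(x,y,\lambda)$ satisfies
\[
\bigl\|\E\mathsf T-(1+\lambda)\nabla\varphi(x)+\lambda\nabla\varphi(y)\bigr\|\le Cd(1+\lambda)\beta,
\qquad \rms{\mathsf T-\nabla\varphi(x)}\le Cd^2R\,\Gamma .
\]
\end{lemma}

\begin{proof}
Condition on $\vartheta$, and put $V(s)=\nabla\varphi_s(z)$ and $H(s)=\nabla^2\varphi_s(z)w$.
We compute the means up to the error $Cd\beta$ in Lemma~\ref{lem:stencil}.

For the shift branch, let $U(\omega)=\nabla\varphi_R(z+4\omega w)$. Given $\omega$, the mean is
\[
U-\tfrac12(1-\omega)^2U''=-\frac{d}{d\omega}\Bigl[(1-\omega)U+\tfrac12(1-\omega)^2U'\Bigr].
\]
Its integral over $[0,1]$ is $U(0)+\frac12U'(0)=V(R)+2H(R)$.

For the scale branch, we have $d\,\E_v\partial_v^2=\Delta$, and the heat equation gives $\frac d{d\omega}\varphi_s=\Gamma s^2\Delta\varphi_s$.
Given $\omega$, the mean is therefore
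\[
V(s)+\Gamma s^2\nabla\Delta\bigl(\omega-2-2\partial_w\bigr)\varphi_s(z)=\frac d{d\omega}\bigl[(\omega-2)V(s)-2H(s)\bigr].
\]
Its integral is $2V(\beta)+2H(\beta)-V(R)-2H(R)$.

The two branches average to
\[
V(\beta)+H(\beta)=\frac d{d\vartheta}\bigl[(\lambda+\vartheta)\nabla\varphi_\beta(y+\vartheta(x-y))\bigr].
\]
Integration in $\vartheta$ gives $(1+\lambda)\nabla\varphi_\beta(x)-\lambda\nabla\varphi_\beta(y)$.
The bias bound follows from $\|\nabla\varphi_\beta-\nabla\varphi\|\le\beta\sqrt d$.

Finally, $\|w\|\le R$ and $\Gamma\ge1$.
In both branches, the first argument of $\mathsf R$ is within $5R$ of $x$, and $s+|\alpha|/s+\|u\|/s^2\le Cd\Gamma R$.
Lemma~\ref{lem:stencil} gives the second bound.
\end{proof}

Take $\Theta$ and $\beta$ from Theorem~\ref{thm:upper}, and put $\varsigma=M\beta$ and $\gamma_t=\sqrt{b_t}/N_t$.
We write $X\lesssim Y$ for $X\le\Theta^CY$.
The exponents in the next two lemmas do not depend on $b$. Both are proved in Appendix~\ref{app:sampling}.

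\begin{lemma}[Batch sizes]\label{lem:batches}
We have $J\le6\kappa\log_2M$, $b_t\ge b$, $\max\{b_1,b_J\}\le12b$ and $\min\{N_t,M-N_t\}\le4Jb_t$.
Moreover, $\gamma_r\le8Je^{(t-r)/(2\kappa)}\gamma_t$ for $r\le t$.
\end{lemma}

\begin{lemma}[Uniform sampling error]\label{lem:uniform}
Let
\[
\Xi_t(x)=\sum_{j\in B_t}\bigl[\nabla f_j(x)-\nabla f_j(x^*)-\nabla f(x)+\nabla f(x^*)\bigr].
\]
For any random point $X$ of the unit ball, possibly dependent on $B_t$,
$\rms{\Xi_t(X)}\lesssim\sqrt{b_t}\,(\rms{X-x^*}+\varsigma)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Progress in one pass]\label{lem:pass}
There is an integer $b\lesssim1$ for which the following holds whenever $M\ge2b$.
Let $\sigma\ge M^{-k}$. Suppose that the input of Algorithm~\ref{alg} is independent of its random choices and satisfies
\[
\E\|x^1-x^*\|^2\le\sigma^2,\qquad\frac1M\sum_j\E\|c_j-\nabla f_j(x^*)\|^2\le\sigma^2 .
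\]
Then
\[
\E\|x^{J+1}-x^*\|^2\lesssim\frac{\sigma^2}{M^2},\qquad\frac1M\sum_j\E\|g_j-\nabla f_j(x^*)\|^2\lesssim\frac{\sigma^2}M .
\]
\end{lemma}

\begin{proof}
Define the finite quantities
\[
\rho_t=\rms{x^t-x^*}+\varsigma,\qquad \Phi=\max_{t\in[J]}\frac{\rho_{t-1}+\rho_t}{\gamma_t}.
\]
Put $\Lambda_t\varphi=(1+\lambda_t)\nabla\varphi(x^t)-\lambda_t\nabla\varphi(x^{t-1})$.
Since $1+\lambda_t=N_t/b_t$, we have $\sum_{r\le t}b_r\Lambda_rf=N_t\nabla f(x^t)$. Consequently,
\begin{equation}\label{eq:split}
G^t-\nabla f(x^t)=S_t+\frac1{N_t}\sum_{r\le t}Z_r,
\end{equation}
where
\begin{align*}
S_t&=\frac1{N_t}\sum_{j\in B_1\cup\dots\cup B_t}\bigl(\nabla f_j(x^*)-c_j\bigr)-\frac1M\sum_{j=1}^M\bigl(\nabla f_j(x^*)-c_j\bigr),\\
Z_t&=(1+\lambda_t)\Xi_t(x^t)-\lambda_t\Xi_t(x^{t-1})+\sum_{j\in B_t}(g_j-\Lambda_tf_j).
\end{align*}

The partition is independent of the input table. The variance formula for sampling without replacement and Lemma~\ref{lem:batches} give
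\[
\E\|S_t\|^2\le\frac{\sigma^2(M-N_t)}{N_t(M-1)}\le\frac{\sigma^2\min\{N_t,M-N_t\}}{N_t^2}\lesssim\sigma^2\gamma_t^2 .
\]

To bound $Z_t$, condition on the partition and on everything before iteration $t$.
The vectors $g_j$, $j\in B_t$, are then independent.
We have $\Gamma\lesssim1$, because $1+\lambda_t\le M$ and the iterates lie in the unit ball.
By Lemma~\ref{lem:transport}, each $g_j-\Lambda_tf_j$ has mean of norm $\lesssim(1+\lambda_t)\beta$ and standard deviation $\lesssim(1+\lambda_t)(\|x^t-x^{t-1}\|+\beta)$.
Using $b_t\beta\le\varsigma$ and Lemma~\ref{lem:uniform}, we get
\[
\rms{Z_t}\lesssim\sqrt{b_t}\,(1+\lambda_t)(\rho_{t-1}+\rho_t)=\frac{\rho_{t-1}+\rho_t}{\gamma_t}\le\Phi .
\]
Since $J\lesssim1$ and $1/N_t\le\gamma_t/\sqrt b$, equation~\eqref{eq:split} yields
\begin{equation}\label{eq:tracking}
\rms{G^t-\nabla f(x^t)}\lesssim\bigl(\sigma+\Phi/\sqrt b\bigr)\gamma_t .
\end{equation}

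The map $x\mapsto x-\nabla f(x)$ is $(1-1/\kappa)$-Lipschitz.
The maps $\Pi$ and $\operatorname{prox}_\psi$ are nonexpansive, and the composition of the three fixes $x^*$. Therefore
\[
\|x^{t+1}-x^*\|\le e^{-1/\kappa}\|x^t-x^*\|+\|G^t-\nabla f(x^t)\|.
\]
Unrolling this inequality gives, for $t\in[J]$,
\[
\rho_{t-1}+\rho_t+\rho_{t+1}\le3\varsigma+3e^2\Bigl(e^{-t/\kappa}\sigma+\sum_{r\le t}e^{-(t-r)/\kappa}\rms{G^r-\nabla f(x^r)}\Bigr).
\]
Here $\varsigma\le\sigma/M\le\sigma\gamma_t$, and $1\le\sqrt{12b}\,\gamma_1$.
By~\eqref{eq:tracking} and the last claim of Lemma~\ref{lem:batches},
\begin{equation}\label{eq:bootstrap}
\rho_{t-1}+\rho_t+\rho_{t+1}\le\Theta^{C_0}\bigl(\sqrt b\,\sigma+\Phi/\sqrt b\bigr)\gamma_t
\end{equation}
for an absolute constant $C_0$ that does not depend on $b$.

Choose $b=\lceil4\Theta^{2C_0}\rceil$.
Dividing~\eqref{eq:bootstrap} by $\gamma_t$ and maximizing over $t$ gives $\Phi\le\Theta^{C_0}\sqrt b\,\sigma+\Phi/2$, so $\Phi\lesssim\sigma$.
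At $t=J$, \eqref{eq:bootstrap} now gives $\rho_{J+1}\lesssim\sigma\gamma_J\lesssim\sigma/M$.
For the table, Lemma~\ref{lem:transport} gives
\[
\E\sum_{j\in B_t}\|g_j-\nabla f_j(x^*)\|^2\lesssim b_t(1+\lambda_t)^2(\rho_{t-1}+\rho_t)^2\le\Phi^2 .
\]
Sum over the $J$ batches and divide by $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $M<2b$, the stated bound exceeds one for large enough $C$, and the output $0$ suffices.
Otherwise, let $\Theta^{C_1}$ bound the hidden factors in Lemma~\ref{lem:pass}.
By Assumption~\ref{as:size} and induction, pass $i$ meets the hypothesis of that lemma with $\sigma^2=(\Theta^{C_1}/M)^{i-1}$.
The last pass therefore returns a point with expected squared error at most $\Theta^{C_1k}M^{-(k+1)}$.
Each pass evaluates every component $d+1$ times and has $J\le6\kappa\log_2M$ iterations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

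Rescale the functions so that $\mu=2/3$ and $L\ge4/3$.
Serialize the algorithm and condition on its random seed.
We may assume that it makes exactly $T=nQ\le(K(d+1)-\eta)M$ queries on every input.
By Jensen's inequality, it suffices to bound the error of the average output $\hat x$.

\paragraph{The random instance.}
Let $B\ge2$ be an integer, to be chosen below, and put $r_\ell=B^{1-\ell}$.
For $\ell\in[K]$, tile $\R^d$ by half-open cubes of side $r_\ell$, so that the tilings are nested and $A_1=[-\frac12,\frac12)^d$ is a cube of level one.
For a cube $A$ of side $r_A$ and center $o_A$, let $p_A(x)=(x-o_A)/r_A$.
For every cube $A$ and component $j$, draw an independent standard Gaussian vector $(\xi^0_{j,A},\xi_{j,A})\in\R\times\R^d$.

Put $\theta=1/(200dK)$.
Let $\chi:\R^d\to[0,1]$ be a product of one-dimensional $C^2$ cutoffs that vanishes outside $A_1$ and equals one on $[-\frac12+\theta,\frac12-\theta]^d$, with $\|\nabla\chi\|,\|\nabla^2\chi\|\le Cd/\theta^2$. Define
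\[
f_j(x)=\frac12\|x\|^2-\alpha\sum_{A\subseteq A_1}r_A^2\,\chi(p_A(x))\bigl(\xi^0_{j,A}+\langle\xi_{j,A},p_A(x)\rangle\bigr),
\]
where the sum includes all $K$ levels.
At most $MK(d+1)B^{dK}$ scalar coefficients occur in these functions.
Put $W^2=2\log(40MK(d+1)B^{dK})$.
The event $E_1$ that all of them are at most $W$ in absolute value has probability at least $19/20$.

At any point, at most one cube of each level contributes.
On $E_1$, the gradient and Hessian of the sum thus have norm at most $C_2Kd^2W/\theta^2$, for an absolute $C_2\ge1$.
Set $\alpha=\theta^2/(3C_2Kd^2W)$.
Then $\frac23I\preceq\nabla^2f_j\preceq\frac43I$ and $\|\nabla f_j(x)-x\|\le\frac13$.
Hence $\|x^*\|\le\frac13$ and $\|\nabla f_j(x^*)\|\le\frac23$, so both assumptions hold on $E_1$.

Put $\eta'=\eta/(2K(d+1))$. We choose $B$ so that
\begin{equation}\label{eq:B}
\zeta\coloneqq\frac{(d+1)\sqrt{M/\eta'}}{\alpha B}\le\frac{\eta}{40K^3(d+1)} .
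\end{equation}
If $B=\lceil\Theta^{C_3}\sqrt M\rceil$ with $C_3\ge1$, then $W^2\le CC_3\Theta^2$, and~\eqref{eq:B} only requires $B\ge\sqrt{C_3}\,\Theta^C\sqrt M$.
A sufficiently large absolute $C_3$ therefore works.

\paragraph{Location of the minimizer.}
Let $z_0=0$. For $\ell\in[K]$, let $A_\ell$ be the cube of level $\ell$ that contains $z_{\ell-1}$, and set
\[
z_\ell=z_{\ell-1}+\frac{\alpha r_\ell}M\sum_{j=1}^M\xi_{j,A_\ell}.
\]
On $E_1$, induction and $2\alpha W\le\theta$ show that these points stay in $A_1$ and that
\begin{equation}\label{eq:drift}
\|z_{\ell'}-z_{\ell-1}\|_\infty\le\theta r_\ell\qquad(\ell-1\le\ell'\le K).
\end{equation}

Let $E_2$ be the event that each $z_{\ell-1}$ is more than $2\theta r_\ell$ away from the boundary of $A_\ell$.
This is automatic for $\ell=1$.
For $\ell\ge2$, conditionally on $z_{\ell-2}$, each coordinate of $z_{\ell-1}$ is Gaussian with standard deviation $\alpha r_{\ell-1}/\sqrt M$, which is at least $r_\ell$ by~\eqref{eq:B}.
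Its density modulo $r_\ell$ is therefore at most $2/r_\ell$.
A union bound gives $\Pr(E_2^c)\le8\theta dK\le1/20$.

On $E_1\cap E_2$, \eqref{eq:drift} implies $A_K\subseteq\dots\subseteq A_1$, and the cutoff of each $A_\ell$ equals one near $z_K$.
Hence $\nabla f(z_K)=0$, that is, $x^*=z_K$.

\paragraph{What the queries reveal.}
We strengthen the oracle.
On a query $(j,x)$ it reveals $\xi^0_{j,A}+\langle\xi_{j,A},p_A(x)\rangle$ separately for each of the $K$ cubes $A$ that contain $x$.
These numbers determine $f_j(x)$. Let $\mathcal H_t$ be the history after $t$ queries.

Each revealed number is a linear functional of one coefficient vector, and the functional is determined by the past.
By induction on $t$, the coefficient vectors are independent and Gaussian given $\mathcal H_t$.
The covariance of $(\xi^0_{j,A},\xi_{j,A})$ is the projector onto the orthogonal complement of the vectors $(1,p_A(x))$, where $x$ ranges over the queries to $f_j$ in $A$.

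Suppose that there are between $1$ and $d$ such queries.
Then the complement contains a unit vector $(y_0,y)$.
Since $\|p_A(x)\|^2\le d/4$, we have $y_0^2\le d\|y\|^2/4$, so $\|y\|^2\ge1/(d+1)$.
Thus $\operatorname{tr}\operatorname{Cov}(\xi_{j,A}\mid\mathcal H_t)\ge1/(d+1)$. This also holds if there are no such queries.

Call $A$ \emph{open at time $t$} if at least $\eta'M$ components have received at most $d$ queries in $A$ by then.
Condition on $\mathcal H_t$ and on all coefficients of levels below $\ell$.
This determines $z_{\ell-1}$ and $A_\ell$, and leaves the conditional law of level $\ell$ unchanged.
If $A_\ell$ is open, some coordinate of $z_\ell$ is Gaussian with variance at least $\alpha^2r_\ell^2\eta'/(d(d+1)M)$.
For every $\mathcal H_t$-measurable point $x$, it follows that
\begin{equation}\label{eq:lucky}
\Pr\bigl(A_\ell\text{ is open at time }t\text{ and }\|x-z_\ell\|_\infty\le r_{\ell+1}\bigr)\le\zeta .
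\end{equation}

\paragraph{Counting the queries.}
Call query $t+1$ \emph{lucky} if its point satisfies the event in~\eqref{eq:lucky} for some $\ell\in[K]$.
Apply the same definition to $\hat x$ with $t=T$.
The expected number of lucky queries is at most $TK\zeta\le\eta M/(40K)$.
So, with probability at least $19/20$, there are fewer than $\eta M/(2K)$ of them.
The output is lucky with probability at most $K\zeta\le1/20$.
With probability at least $4/5$, therefore, $E_1$ and $E_2$ hold, there are fewer than $\eta M/(2K)$ lucky queries, and $\hat x$ is not lucky. We work on this event.

Suppose that no $A_\ell$ is open at time $T$.
Charge a query to level $\ell$ if it lies in $A_\ell$ and $A_\ell$ was open just before it.
Each level receives more than $(d+1)(1-\eta')M$ charges, so the total exceeds $K(d+1)M-\eta M/2$.
A query charged to two levels $\ell<\ell'$ lies in $A_{\ell'}\subseteq A_{\ell+1}$. This cube contains $z_\ell$, so the query is lucky.
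The total number of charges is therefore at most
\[
T+K\cdot\frac{\eta M}{2K}\le K(d+1)M-\frac{\eta M}2,
\]
a contradiction.

Hence some $A_\ell$ is open at time $T$.
Since $\hat x$ is not lucky, $\|\hat x-z_\ell\|_\infty>r_{\ell+1}$.
By~\eqref{eq:drift}, $\|x^*-z_\ell\|_\infty\le\theta r_{\ell+1}$.
Thus $\|\hat x-x^*\|\ge r_{K+1}/2=B^{-K}/2$, and
\[
\E\bigl[\|\hat x-x^*\|^2\mathbf 1_{E_1}\bigr]\ge\tfrac15B^{-2K}\ge(\Theta^CM)^{-K}.
\]
Average over the seed. Every instance in $E_1$ is admissible, so the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:gradient}}

Again take $\mu=2/3$ and $\psi=0$, fix the seed, and consider the average output $\hat x$.
Draw independent $\xi_i\sim N(0,\alpha^2)$, where $\alpha=1/(C\sqrt{\log n})\le1$ is small enough that $\max_i|\xi_i|\le1/4$ with probability at least $0.99$.
Put $r=\alpha/(10\sqrt n)$ and
\[
\phi_0=0,\qquad\phi_1(t)=\tfrac r3\cos(t/r),\qquad\phi_2(t)=\tfrac r3\sin(t/r).
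\]
Under hypothesis $q\in\{0,1,2\}$, let $f_i(x)=\frac12\|x\|^2+\int_0^{x_1}\phi_q(t)\,dt+\xi_ix_1$.
Both assumptions hold when $\max_i|\xi_i|\le1/4$.

We may suppose that all $n$ queries are made. Let $t_l$ be the first coordinate of query $l$.
Its answer is equivalent to $y_l=\phi_q(t_l)+\xi_i$, where $i$ is the agent queried.
Let $P_q$ be the law of $(y_1,\dots,y_n)$.
The chain rule gives $\mathrm{KL}(P_q\|P_0)\le n(r/3)^2/(2\alpha^2)=1/1800$.
By Pinsker's inequality, the total variation distance between $P_q$ and $P_0$ is at most $1/60$.

Under hypothesis $q$, the first coordinate $\tau_q$ of the minimizer is a function of the answers. It solves
\[
\tau_q+\phi_q(\tau_q)=\tau_0+\frac1n\sum_l\phi_q(t_l),\qquad\tau_0=-\frac1n\sum_ly_l .
\]
The map $t\mapsto t+\phi_q(t)$ is $\frac43$-Lipschitz, so $|\tau_q-\tau_0|\ge\frac34|\phi_q(\tau_0)-\frac1n\sum_l\phi_q(t_l)|$.
Combining $q=1$ and $q=2$ gives
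\[
\max_q|\tau_q-\tau_0|\ge\frac r6\Bigl|e^{\mathrm i\tau_0/r}-\frac1n\sum_le^{\mathrm it_l/r}\Bigr|\ge\frac r6Y,
\qquad Y=1-\frac1n\sum_l\cos\frac{t_l-\tau_0}r .
\]

Under $P_0$, given the first $l-1$ answers, $t_l$ is fixed and $\tau_0$ is Gaussian with variance $\alpha^2(n-l+1)/n^2$.
The $l$-th cosine therefore has mean at most $\exp(-50(n-l+1)/n)$, and $\E Y\ge0.98$.
Since $Y\le2$, we get $P_0(Y\ge\frac12)\ge0.32$.
On this event, the first coordinate of $\hat x$ is at least $r/24$ away from one of $\tau_0,\tau_1,\tau_2$.
So for some fixed $q$, it is that far from $\tau_q$ with $P_0$-probability at least $0.1$.
Under hypothesis $q$, the instance is then admissible and the error is at least $r/24$ with probability at least $0.1-1/60-0.01>0.07$.
Averaging over the three hypotheses and the seed proves the theorem.\qed

\section{Conclusion}

For large networks, with $d\ge2$ and $\kappa\ge2$, we determined the number of function values that each agent needs for the normalized problem~\eqref{eq:problem}.
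Each complete pass raises the error exponent by one, and no incomplete pass raises it further.
The optimal method uses its values to capture curvature as well as slope.

The exact count is proved for noninteger accuracy exponents and for $d,m,\kappa$ bounded by a small power of $nm$.
The case $d=1$, the sharp count for larger $d$ and $\kappa$, and the effect of evaluation noise remain open.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Finite-Difference Error Estimates}\label{app:stencil}

\begin{proof}[Proof of Lemma~\ref{lem:stencil}]
In~\eqref{eq:stencil}, the coefficient of $o_q$ for $q\ne2$ is within $h/2$ of $\partial_{o_q}\varphi(p)$.
The coefficient of $o_2$ equals
\[
\max\{\|\nu\|,h\}\,\delta_{h,e}\varphi(p)+\frac{\varphi(p-he+h'o_2)-\varphi(p-he)}{h'} .
\]
The first term is within $h$ of $\|\nu\|\delta_{h,e}\varphi(p)$.
Since $h'\le h$, the second is within $3h/2$ of $\partial_{o_2}\varphi(p)$. Hence
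\begin{equation}\label{eq:stencilerror}
\|\mathsf S(p,e,\nu,h)-\nabla\varphi(p)-\nu\,\delta_{h,e}\varphi(p)\|\le(\sqrt d+3)h .
\end{equation}

Differentiating the Gaussian kernel gives $\E_\xi[H_lF(z+s\xi)]=\partial_{u_l}(\alpha+\partial_u)F_s(z)$ for bounded continuous $F$.
Take $F=\delta_{h,e_l}\varphi$. By~\eqref{eq:stencilerror}, $\E\mathsf R$ is within $(\sqrt d+3)h$ of
\[
\nabla\varphi_s(z)+\sum_{l=1}^{d+3}\nu_l\,\delta_{h,e_l}\partial_{u_l}(\alpha+\partial_u)\varphi_s(z).
\]
Derivatives of $\varphi_s$ of order $r\in\{4,5\}$ along unit vectors are bounded by $Cs^{2-r}$.
To see this, put two derivatives on $\varphi$ and the rest on the kernel.
Replacing each $\delta_{h,e_l}$ by $\partial_{e_l}^2$ therefore changes the sum by at most $Cdh(|\alpha|/s^2+\|u\|/s^3)$.
Identity~\eqref{eq:algebra} and the choice of $h$ give the first claim.

The second follows from~\eqref{eq:stencilerror}, together with $h\le s$, $|\delta_{h,e}\varphi|\le1$, $\rms{\nabla\varphi(z+s\xi)-\nabla\varphi(z)}\le s\sqrt d$ and $\rms{H_l}\le|\alpha|/s+\sqrt2\|u\|/s^2$.
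\end{proof}

\subsection{Batch Sizes and Sampling Estimates}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:batches}]
The integer $J$ exists because $\Sigma_1\le2\le M/b$. The inequality $2^{J/(6\kappa)}\le\Sigma_J\le M$ bounds it.
Passing from $J$ to $J+1$ adds one weight, which is at most twice the largest existing weight.
Thus $\Sigma_{J+1}\le3\Sigma_J$, and maximality gives $b\le M/\Sigma_J<3b$.
Rounding changes each size by a factor in $[\frac12,2]$ and keeps it at least $b$. This proves the bounds on $b_t$, $b_1$ and $b_J$.

The weights are unimodal, so either all earlier batches or all later batches have size at most $4b_t$.
This bounds $\min\{N_t,M-N_t\}$.
Finally, $b_r\le4\cdot2^{|t-r|/(3\kappa)}b_t$ for all $r,t$.
For $r\le t$ this gives $N_t\le4J\,2^{(t-r)/(3\kappa)}N_r$, and hence
$\gamma_r/\gamma_t=\sqrt{b_r/b_t}\,N_t/N_r\le8J\,2^{(t-r)/(2\kappa)}$.
\end{proof}

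\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
We use Hoeffding's inequality~\cite[Theorems~2 and~4]{Hoeffding}.
It states that a sum of $N$ draws without replacement from a mean-zero population in $[-H,H]$ exceeds $H\sqrt{2N\ell}$ in absolute value with probability at most $2e^{-\ell}$.

Apply it with $H=2\|x-x^*\|$ to each coordinate of $\Xi_t(x)$, for each $x$ in a $\beta$-net of the unit ball with at most $(3/\beta)^d$ points.
Take $\ell=\log(2d(3/\beta)^d\beta^{-2})\lesssim1$.
The map $\Xi_t$ is $2M$-Lipschitz. So, outside an event of probability $\beta^2$, every $x$ in the ball satisfies
\[
\|\Xi_t(x)\|\le2\sqrt{2db_t\ell}\,(\|x-x^*\|+\beta)+2M\beta .
\]
On the exceptional event $\|\Xi_t(X)\|\le4M$, which contributes at most $4M\beta=4\varsigma$ to the $L^2$ norm.
\end{proof}

\subsection{Oracle Complexity}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(i) Let $k=\lfloor Q/((d+1)m)\rfloor$, so that $k(d+1)m\le Q\le(k+1)(d+1)m-1$.
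Apply Theorem~\ref{thm:upper} with this $k$, and Theorem~\ref{thm:lower} with $K=k+1$ and $\eta=1/m$.

(ii) Take $k=K=\lfloor a\rfloor$ and $\eta=M^{-c}$.
For large $M$, both values of $\Theta$ are at most $M^{3c}$.
Since $k<a<k+1$, a small enough $c$ makes the upper bound at most $M^{-a}$ and the lower bound greater than $M^{-a}$.
This gives the two inequalities. If $m\le M^c$, only one integer satisfies both.

(iii) Write $\epsilon=M^{-a}$, so that $2\le a\le M^c$.
Take $k=\lceil2a\rceil$, $K=\lfloor a/2\rfloor$ and $\eta=1$.
For small $c$ and large $M$, both factors $\Theta^C$ are at most $\sqrt M$.
The upper bound is then at most $M^{-(k+1)/2}\le\epsilon$, and the lower bound is at least $M^{-3K/2}>\epsilon$.
Hence $Kdm<Q^*(\epsilon)\le k(d+1)m$.
\end{proof}

\end{document}
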